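# Running Buffers for Tabletop Rearrangement with Bounded Distortion: Tight Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that rearranges objects with overhand grasps may have to keep some of them off the table for a while. For $n$ unlabeled uniform cylinders, Gao, Feng, Huang and Yu showed that the minimum number of running buffers (MRB) is $\Theta(\sqrt n)$ in the worst case. They conjectured that labeled cylinders need more. We determine the worst case for labeled uniform cylinders with external buffers in terms of the *distortion* $L$ of the task, the largest factor by which the distance between two objects grows or shrinks. For rigid tasks ($L=1$), the worst-case MRB is $\Theta(n^{2/3})$. For every fixed $L>1$, it is
$$(1+o(1))\,\frac{n}{e\log_L n}.$$
The order $n/(1+\log_L n)$ holds uniformly for $L$ bounded away from $1$, so the unrestricted worst case is linear. For $L>1$, the lower bound comes from a discrete horseshoe map, and the upper bound from a randomized polynomial-time planner.

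## 1 Introduction

Many rearrangement tasks leave the overall pattern of the objects largely intact. A display is turned to face another aisle, or a tray of parts is spread out for inspection. Every object has its own goal, but neighbors remain neighbors. It is natural to hope that such tasks need little temporary storage.

Gao, Feng, Huang and Yu [1] measure this storage by the *minimum number of running buffers* (MRB), the least possible peak number of objects held off the table. For $n$ unlabeled uniform cylinders, they prove that the worst case is $\Theta(\sqrt n)$. For labeled cylinders, their bounds are $\Omega(\sqrt n)$ and the trivial $n-1$. They conjecture that the lower bound is not tight and ask for the gap to be narrowed. Their labeled example is very orderly: drawn with equal spacing, it is one ring of cylinders turned about its center.

In this study, we ask how MRB depends on how orderly a task is. An instance has *distortion at most $L$* if no distance between two objects grows or shrinks by a factor of more than $L$. Let $M(n,L)$ be the largest MRB among such instances with $n$ labeled uniform cylinders and external buffers. Our contributions are as follows.

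- **Rigid tasks.** We show that $M(n,1)=\Theta(n^{2/3})$. Thus the conjecture of [1] holds even for rotating a pattern.
- **A lower bound.** For every fixed $L>1$, we construct instances with MRB at least $(1/e-o(1))\,n/\log_L n$. In particular, changing distances by at most one percent can force $\Omega(n/\log n)$ objects off the table at once.
- **A matching planner.** For every fixed $L>1$, a randomized algorithm solves any instance of distortion at most $L$ with at most $(1/e+o(1))\,n/\log_L n$ running buffers, with high probability.
- **Growing distortion.** For $L$ bounded away from $1$, we obtain $M(n,L)=\Theta(n/(1+\log_L n))$. Taking $L=n$ closes the gap in [1] at $\Theta(n)$.

The saving from bounded distortion is specific to *running* buffers. A reflection that swaps $n/2$ pairs has distortion $1$ and needs $n/2$ buffers in total.

**Paper organization.** Sec. 2 reviews related work and Sec. 3 fixes the model. Sec. 4 relates running buffers to vertex orderings and random walks. Sec. 5 establishes the bounds, and Sec. 6 lists open problems. The appendix proves two auxiliary lemmas and the bounds for rigid tasks.

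## 2 Related Work

Han et al. [2] related the total number of buffers to feedback vertex sets of the dependency graph. Their hardness proof realizes digraphs of small degree as rearrangement instances, without controlling distortion. Bereg and Dumitrescu [3] bounded the number of lifting moves for discs. Running buffers were introduced in [4] and developed in [1]; see also [5]. To our knowledge, $\Omega(\sqrt n)$ is the best published lower bound for labeled uniform cylinders, and distortion has not been considered in this setting.

On the structural side, MRB is within one of the directed vertex separation number, or directed pathwidth [6]. The order $n/\log n$ is familiar from layouts of shuffle-exchange and de Bruijn graphs [7, 8]. Those results concern particular networks. Our upper bound covers every planar instance of bounded distortion, and our lower bound must realize a suitable network by disjoint discs with almost no distortion wasted.

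We borrow several tools. The planner adapts min-wise hashing [9] and sliding-window minima [10], which have also been used to process de Bruijn graphs in little memory [11]. The construction follows Smale's horseshoe [12] and uses near-Ramanujan graphs [13] and butterfly switching. The constant $e$ enters the lower bound much as it does in the Lovász local lemma [14].

## 3 Preliminaries

We identify the cylinders with open discs of diameter $1$. Disc $i$ has start center $s_i$ and goal center $g_i$. The start discs are pairwise disjoint, and so are the goal discs. The workspace is any rectangle containing them all.

As in [1], an action moves one disc from its start to its goal, from its start to an external buffer, or from a buffer to its goal. Discs on the table may never overlap. MRB is the minimum, over all plans, of the peak number of buffered discs.

The *dependency graph* $G$ has an arc $i\to j$ when $i\ne j$ and $|g_i-s_j|<1$. The instance has *distortion at most $L$* if
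$$L^{-1}|s_i-s_j|\le |g_i-g_j|\le L|s_i-s_j|\qquad\text{for all } i,j.$$

For matrices, $\|\cdot\|$ is the spectral norm. We write $\Pi$ for the square stochastic matrix, of the size in context, whose entries are all equal.

## 4 Structural Analysis

### 4.1 Running Buffers and Vertex Separation

For a vertex set $X$, let $\partial X$ consist of the vertices of $X$ that have an arc leaving $X$. Define
$$\mathrm{VS}(G)=\min_{\text{orderings}}\ \max_{\text{prefixes }X}|\partial X|.$$
The following is the directed form of [1, Lemma 1].

**Lemma 1.** $\mathrm{VS}(G)\le \mathrm{MRB}\le \mathrm{VS}(G)+1$.

*Proof.* When exactly the discs of $X$ have left their starts, those in $\partial X$ have blocked goals and must be in buffers. Conversely, pick up discs in a given order, and move each to its goal as soon as possible. Before each new disc is picked up, the buffers hold exactly $\partial X$. ∎

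Restricting an ordering shows that $\mathrm{VS}$ does not increase on passing to a subgraph.

### 4.2 Running Buffers and Random Walks

A *layered walk* in $G$ consists of disjoint vertex sets $V_t$, $t\in\mathbb Z_T$, each of size $N$, and doubly stochastic matrices $P_t$ indexed by $V_t\times V_{t+1}$. Every positive entry must correspond to an arc of $G$. One *lap* of the walk has transition matrix $P=P_0\cdots P_{T-1}$.

**Lemma 2.** For every $\varepsilon>0$ there are $\eta>0$ and $K_0$ with the following property. If $G$ has a layered walk with $\|P^K-\Pi\|\le\eta$ for some $K\ge K_0$, then
$$\mathrm{VS}(G)\ge (1/e-\varepsilon)\,N/K-1.$$

*Proof.* Assume $\eta\le 1/(2e)$, and fix an optimal ordering $v_1,\dots,v_n$. For $\theta\in[0,n]$, give $v_j$ the weight
$$\omega(v_j)=\min\{1,\max\{0,\theta-j+1\}\}.$$
Let $D$ be the diagonal matrix of the weights on $V_0$. The spectral radius of $PD$ is continuous in $\theta$ and goes from $0$ to $1$. Choose $\theta$ so that it equals $e^{-1/K}$.

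Put $i=\lceil\theta\rceil$, $X=\{v_1,\dots,v_i\}$ and $Y=\partial X\cup\{v_i\}$. The weights are $1$ on $X\setminus\{v_i\}$ and $0$ outside $X$.

For vectors on $V_0$, use the inner product $\langle f,h\rangle=\frac1N\sum_v f(v)h(v)$ and its norm. By Perron–Frobenius, there is a nonnegative row vector $f$ of mean $1$ with $fPD=e^{-1/K}f$. It vanishes outside $X$. Entrywise,
$$0\le f=e\,f(PD)^K\le e\,fP^K=e\big(\mathbf 1+f(P^K-\Pi)\big).\tag{1}$$
Hence $\|f\|\le e(1+\eta\|f\|)$, which gives $\|f\|\le 2e$.

Start the walk with distribution $f/N$ and run it for $\ell$ laps. At the end of each lap, kill it with probability $1-\omega(v)$, where $v$ is its position. It survives with probability $e^{-\ell/K}$. It starts in $X$ and can be killed only at $v_i$ or outside $X$. Therefore every killed walk has visited $Y$.

Let $h(v)$ be the probability that the walk from $v$, without killing, visits $Y$ within $\ell$ laps. From a uniform start, the walk is uniform on each layer, so $\langle\mathbf 1,h\rangle\le(\ell+1)|Y|/N$. Since $0\le h\le1$, (1) yields
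$$1-e^{-\ell/K}\le\langle f,h\rangle\le e\left(\frac{(\ell+1)|Y|}{N}+2e\eta\right).$$
Take $\ell=\lceil\sqrt\eta\,K\rceil$. As $K\to\infty$, the resulting lower bound on $K|Y|/N$ tends to
$$\frac{1-e^{-\sqrt\eta}}{e\sqrt\eta}-2e\sqrt\eta,$$
which tends to $1/e$ as $\eta\to0$. Finally, $|Y|\le\mathrm{VS}(G)+1$. ∎

## 5 Lower and Upper Bounds on MRB

In Secs. 5.1 and 5.2, $L_0>1$ is fixed and $L\ge L_0$ may depend on $n$.

### 5.1 A Lower Bound for Bounded Distortion

By Lemma 2, we want a dependency graph on which a random walk mixes after about $\log_L n$ arcs. We first design a periodic motion of $N$ points, called *particles*. A *step* moves all particles at once, with distortion at most $L$. Each step will then become one layer of discs.

**Parameters.** Fix $0<\varepsilon<1/e$, and take $\eta$ and $K_0$ from Lemma 2. Choose constants

- $d=2^a\ge4$ with $3/\sqrt d\le\eta$;
- an integer $m\ge2$ with $2m\ge\max\{K_0,1/\varepsilon\}$;
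- $\sigma\ge4$ with $(\sigma+5)/(\sigma-1)\le L_0$, which implies $(\sigma+2)/(\sigma-2)\le L_0$.

Let $b$ be an integer that is large in terms of these constants and $L_0$. Put
$$B=8(\sigma+2)b,\qquad \gamma=\frac1{8d^2},\qquad \tau=\frac1{128d^2(1+\ln b)}.$$

Friedman's theorem [13] states that, for fixed $d$, all nontrivial adjacency eigenvalues of a random simple $d$-regular graph have absolute value at most $2\sqrt{d-1}+o(1)$ with high probability. Hence there is a simple $d$-regular graph $H$ on $b$ vertices whose random-walk matrix $A$ satisfies $\|A-\Pi\|\le\eta$.

The next two lemmas are proved in the appendix. The first prevents collisions, and the second allows cheap local rearrangements.

**Lemma 3.** The vertices of $H$ can be identified with numbers in $[0,1]$ so that:

1. distinct vertices differ by at least $1/(8b)$;
2. distinct vertices at graph distance at most two differ by at least $\gamma$;
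3. if $xy$ and $x'y'$ are edges with $x\ne x'$ and $y\ne y'$, then $|x-x'|\,|y-y'|\ge\tau/b$.

**Lemma 4.** There is $C_1=C_1(d,L_0)$ such that any two $\gamma$-separated configurations of $d$ labeled points in the closed unit disc can be joined, within that disc, by exactly $C_1$ steps of distortion at most $L_0$.

During these steps, distances remain at least $\gamma L_0^{-C_1}$. This exceeds $\tau$ for large $b$.

**Junctions and particles.** For a word $u\in V(H)^m$, put $[u]=\sum_{j=1}^m u_jB^j$. If $j$ is the largest index at which $u$ and $\tilde u$ differ, then
$$\big|[u]-[\tilde u]\big|\ge \frac{B^j}{8b}-2B^{j-1}=\sigma B^{j-1}.\tag{2}$$
A *junction* is a pair of words $(u,v)$, located at the point $([u],[v])$. Distinct junctions are at least $\sigma$ apart.

There is one particle for each triple $(u,v,y)$ in which $y$ is a neighbor of $v_1$ in $H$. Thus $N=db^{2m}$. This particle travels from junction $(u,v)$ to junction $(u',v')$, where
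$$u'=(y,u_1,\dots,u_{m-1}),\qquad v'=(v_2,\dots,v_m,u_m).$$
The map $(u,v,y)\mapsto(v',u',v_1)$ permutes the particles. Hence every junction has $d$ departures and $d$ arrivals.

**The motion.** One period has four phases.

*Phase 1 (stretch).* The particle is at
$$\big(\lambda([u]+y),\ [v]/\lambda\big),$$
where $\lambda$ increases geometrically from $1$ to $\sqrt B$ in $\lceil\log_L\sqrt B\rceil$ steps.

*Phase 2 (turn).* The particle is now at $r+(u_mB^{m+1/2},0)$, where
$$r=\Big(\sqrt B\,\Big(y+\sum_{j<m}u_jB^j\Big),\ [v]/\sqrt B\Big).$$
In one step, it moves to $r+(0,u_mB^{m+1/2})$.

*Phase 3 (stretch).* The particle is at
$$\big([u']/\lambda,\ \lambda([v']+v_1)\big),$$
where $\lambda$ decreases geometrically from $\sqrt B$ to $1$ in $\lceil\log_L\sqrt B\rceil$ steps. At $\lambda=\sqrt B$, this is the position reached in Phase 2.

*Phase 4 (mix).* The arrivals at a junction have offsets $(0,v_1)$ from it, and its departure positions have offsets $(y,0)$. Both configurations lie in the unit disc and are $\gamma$-separated by Lemma 3(2). Name the arrivals by the strings in $\{0,1\}^a$. For $j=1,\dots,a$, do the following at all junctions simultaneously.

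- Pair the names that differ only in bit $j$. Using Lemma 4, move the $i$th pair to the offsets $(3\gamma i,\pm\gamma/2)$, for $1\le i\le d/2$.
- Shrink these offsets to $(3\tau i,\pm\tau/2)$ in $\lceil\log_L(\gamma/\tau)\rceil$ steps.
- *Switch*: declare that the next step begins with the $i$th pair at $(3\tau i\pm\tau/2,0)$. A switch is not itself a step.
- Expand the offsets by the factor $\gamma/\tau$ in $\lceil\log_L(\gamma/\tau)\rceil$ steps.

Finally, use Lemma 4 to move the particles to the junction's departure positions, in any order.

The total number $T$ of steps satisfies
$$T=2\lceil\log_L\sqrt B\rceil+1+(a+1)C_1+2a\lceil\log_L(\gamma/\tau)\rceil\le(1+\varepsilon)\log_L b+C_2\tag{3}$$
for large $b$. Neither the constant $C_2\ge1$ nor the threshold on $b$ depends on $L\ge L_0$.

**Lemma 5.** Every step has distortion at most $L$. At both ends of every step, the particles are at least $\tau$ apart.

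*Proof.* Each step of Phases 1 and 3 is a linear map $\mathrm{diag}(\kappa,1/\kappa)$ with $1\le\kappa\le L$.

In Phase 2, particles with the same $u_m$ undergo the same translation. Consider two with different $u_m$. The vectors added to their $r$ differ in length by the same amount before and after the step, and this amount is at least $(\sigma+2)B^{m-1/2}$. Both coordinates of $r$ lie in $[0,2B^{m-1/2}]$, so the two vectors $r$ differ by at most $3B^{m-1/2}$. The distance therefore changes by a factor of at most $(\sigma+5)/(\sigma-1)$.

In Phase 4, both claims hold by construction within a junction. For particles at different junctions, the distance stays within $2$ of the distance between the junctions. It is thus at least $\sigma-2$, and it changes by a factor of at most $(\sigma+2)/(\sigma-2)$.

It remains to check separation in Phases 1 and 3, which include both ends of Phase 2. Consider two particles in Phase 1. If their words $u$ differ, (2) gives horizontal distance at least $\sigma-1$. If their words $v$ differ beyond the first entry, (2) gives vertical distance at least $\sigma\sqrt B$. Otherwise their difference vector is
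$$\big(\lambda\,\Delta y,\ (B/\lambda)\,\Delta v_1\big).$$
If one of $\Delta y,\Delta v_1$ vanishes, the other has absolute value at least $\gamma$ by Lemma 3(2). If neither vanishes, Lemma 3(3) bounds the squared length below by $2B|\Delta y|\,|\Delta v_1|\ge\tau^2$.

Exchanging the two coordinates turns the Phase 3 position of $(u,v,y)$ into the Phase 1 position of $(v',u',v_1)$. So Phase 3 is separated as well. ∎

**From the motion to an instance.** Let $z_t$, $t\in\mathbb Z_T$, be the consecutive vertices of a large regular $T$-gon. Whenever step $t$ moves a particle from $p$ to $p'$, create a disc of diameter $\tau$ with start $z_t+p$ and goal $z_{t+1}+p'$. These $N$ discs form the layer $V_t$, where step $0$ is the first step of Phase 1.

**Lemma 6.** For a sufficiently large polygon, this is a feasible instance of distortion at most $L$. It has a layered walk with $\|P^{2m+1}-\Pi\|\le\eta$.

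*Proof.* Lemma 5 handles pairs of discs in the same layer. Discs in different layers are far apart in both arrangements. Since $|z_t-z_{t'}|=|z_{t+1}-z_{t'+1}|$, their distance ratio tends to $1$ as the polygon grows.

If no switch follows step $t$, every goal in $V_t$ coincides with a start in $V_{t+1}$. Let $P_t$ be the resulting permutation matrix. At a switch, each goal is at distance $\tau/\sqrt2<\tau$ from both starts of its pair. Let $P_t$ choose between these two arcs uniformly.

The $j$th switch randomizes bit $j$ of the name. Thus one lap takes a particle to a uniformly random departure from its destination junction. Write $P=EF$, where $E$ sends a particle to its destination and $F$ sends a junction to a uniformly random departure. Then $\|E\|=\sqrt d$, $\|F\|=1/\sqrt d$ and $E\Pi F=\Pi$.

Read a junction as the string $(v_1,\dots,v_m,u_m,\dots,u_1)$. The chain $FE$ deletes the first entry and appends a random $H$-neighbor of it. After $2m$ transitions, every entry has independently made one random move in $H$. Hence $(FE)^{2m}=A^{\otimes2m}$.

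The eigenvalues of the symmetric matrix $A^{\otimes2m}$ are products of eigenvalues of $A$, so $\|A^{\otimes2m}-\Pi\|\le\eta$. The claim follows from $P^{2m+1}-\Pi=E(A^{\otimes2m}-\Pi)F$. ∎

**Theorem 1.** For every $L_0>1$ and $\varepsilon'>0$ there is $C$ such that, for all $L\ge L_0$ and $n\ge C$,
$$M(n,L)\ge\Big(\frac1e-\varepsilon'\Big)\frac{n}{\log_L n+C}.$$

*Proof.* Set
$$T^*=\frac{1+\varepsilon}{2m}\log_L n+C_2,\qquad b=\Big\lfloor\big(n/(dT^*)\big)^{1/(2m)}\Big\rfloor.$$
Since $T^*=O(\log n)$, we have $b\to\infty$ uniformly in $L\ge L_0$. By (3), $T\le T^*$, so $NT\le n$. Also $N\ge(1-\varepsilon)n/T^*$ for large $n$.

Rescale the instance to unit diameter. Add $n-NT$ discs whose starts equal their goals, far enough away to keep the distortion at most $L$. Lemmas 1, 2 and 6 give
$$\mathrm{MRB}\ge\frac{(1/e-\varepsilon)(1-\varepsilon)\,n}{(1+\varepsilon)^2\log_L n+(2m+1)C_2}-1.$$
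The fraction is $\Omega(n/\log n)$, so the last term is negligible. Choose $\varepsilon$ small in terms of $\varepsilon'$. ∎

### 5.2 A Matching Upper Bound

In any instance of bounded distortion, a walk's coarse position is determined for about $\frac12\log_L n$ arcs in each direction. Our planner, HashPlan, sorts the discs by a hash of this information.

Assume $\log_L n\to\infty$, and put
$$q=e^{\sqrt{\ln n}},\qquad R=\sqrt n/q,\qquad w=R/q.$$
Let $t$ be the largest integer with $2tL^t\le w$, and let $k=2t$. Then $k=O(\log n)$. Since $w=n^{1/2-o(1)}$, we also have $k=(1-o(1))\log_L n$.

**Lemma 7.** Consider two directed walks in $G$ of the same length $j\le t$. If they share their first vertex, or share their last vertex, then the start centers of their other ends are at most $w$ apart.

*Proof.* For arcs $u\to u'$ and $v\to v'$,
$$|s_{u'}-s_{v'}|\le L|s_u-s_v|+2,\qquad |s_u-s_v|\le L\big(|s_{u'}-s_{v'}|+2\big).$$
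Iterating either inequality from $0$ gives at most $2(L+\dots+L^j)\le w$. ∎

**Itineraries.** Lay a uniformly shifted square grid with cell side $R$ over the plane. Let $Z_1$ consist of the discs whose start centers are within $w$ of a grid line.

Suppose $v$ lies on a directed cycle of $G-Z_1$. For $0\le j\le t$, let $c_j(v)$ be the cell containing the start center of a vertex reached from $v$ by a walk of length $j$ in $G-Z_1$. Define $c_{-j}(v)$ likewise, using walks into $v$. The cycle supplies such walks, and Lemma 7 shows that the choice of walk does not matter.

Call $(c_{-t}(v),\dots,c_t(v))$ the *itinerary* of $v$. For an arc $u\to v$ between vertices that have itineraries, extending walks by that arc gives
$$c_j(v)=c_{j+1}(u)\qquad(-t\le j<t).\tag{4}$$
A cell is *heavy* if it occurs in the itineraries of more than $n/q$ vertices.

**Tokens.** Let $W(v)$ be the set of pairs $(c,i)$, $i\ge1$, such that the cell $c$ occurs at least $i$ times among $c_{-t}(v),\dots,c_{t-1}(v)$. We call these pairs *tokens*. Define $W^+(v)$ in the same way from $c_{-t+1}(v),\dots,c_t(v)$.

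Both sets have exactly $k$ tokens, even when cells repeat, and they share at least $k-1$. By (4), $W(v)=W^+(u)$ for every arc $u\to v$ as above.

> **Algorithm 1: HashPlan**
>
> 1. Choose the grid, and compute $Z_1$ and the itineraries.
> 2. Let $Z_2$ be the discs whose start centers lie in heavy cells. Put $Z=Z_1\cup Z_2$.
> 3. Give the tokens independent uniform priorities in $[0,1]$. Let $\varphi(v)$ be the least priority in $W(v)$.
> 4. List $Z$ first. Then list the strongly connected components of $G-Z$ so that arcs between components point backward. Sort each nontrivial component by increasing $\varphi$.
> 5. Execute this ordering as in Lemma 1.

The algorithm runs in polynomial time and always returns a valid plan.

**Theorem 2.** Suppose $L\ge L_0>1$ and $\log_L n\to\infty$. On any instance of $n$ labeled uniform cylinders with distortion at most $L$, HashPlan uses at most $(1/e+o(1))\,n/\log_L n$ running buffers, with probability $1-o(1)$.

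*Proof.* We have $\mathbb E|Z_1|\le4n/q$, so $|Z_1|\le n/\sqrt q$ with probability $1-o(1)$. Fix such a grid. There are at most $(k+1)q$ heavy cells, and each contains $O(R^2)$ start centers. Thus $|Z_2|=O(kn/q)$ and $|Z|=o(n/k)$.

Let $U$ be the set of vertices on directed cycles of $G-Z$. The itinerary of $u\in U$ can be read along its cycle, so it contains no heavy cell. Let $\varphi^+(u)$ be the least priority in $W^+(u)$.

Consider a prefix $X$ of the ordering. If $\partial X\setminus Z$ is nonempty, then $X$ ends inside a nontrivial component. Let $x$ be the value of $\varphi$ at the last vertex of $X$. Each $u\in\partial X\setminus Z$ lies in this component and has an arc to a vertex $v\notin X$ of the same component. Consequently,
$$\varphi(u)\le x\le\varphi(v)=\varphi^+(u).$$
Put $J=\lceil\ln^3n\rceil$. For $y\in\{0,1/J,\dots,1-1/J\}$, define
$$Y_y=\big|\{u\in U:\ \varphi(u)\le y+1/J,\ \varphi^+(u)\ge y\}\big|.$$
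The plan then uses at most $|Z|+\max_yY_y+1$ buffers.

The event $\varphi(u)<y\le\varphi^+(u)$ requires all $k$ tokens of $W^+(u)$ to have priority at least $y$. It also requires the single token of $W(u)\setminus W^+(u)$ to exist and have priority below $y$. Its probability is therefore at most
$$y(1-y)^k\le ye^{-ky}\le\frac1{ek}.$$
Moreover, $\varphi(u)\in[y,y+1/J]$ with probability at most $k/J$. Hence $\mathbb EY_y\le n/(ek)+kn/J$.

The indicator of $u$ in $Y_y$ depends on at most $k+1$ tokens. None of their cells is heavy, so it shares tokens with at most $(k+1)n/q$ indicators. Thus $\operatorname{Var}Y_y\le(k+1)n^2/q$.

By Chebyshev's inequality, some $Y_y$ exceeds its mean by $n/J$ with probability at most $(k+1)J^3/q=o(1)$. Since $(k+1)n/J=o(n/k)$, the theorem follows. ∎

**Theorem 3.** Fix $L_0>1$. As $n\to\infty$, uniformly for $L\ge L_0$,
$$M(n,L)=\Theta\Big(\frac n{1+\log_L n}\Big).$$
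If also $\log_L n\to\infty$, in particular if $L$ is fixed, then
$$M(n,L)=(1+o(1))\,\frac{n}{e\log_L n}.$$

*Proof.* Combine Theorems 1 and 2, using $M(n,L)\le n$ when $\log_L n$ is bounded. ∎

### 5.3 Rigid Tasks

When $L=1$, walks drift apart only linearly, and the dependency graph behaves like a graph of dimension at most three. The ring example of [1] uses two of these dimensions. Nesting about $n^{1/3}$ rings supplies the third. The appendix proves both bounds.

**Theorem 4.** $M(n,1)=\Theta(n^{2/3})$. The lower bound is attained by instances whose goal arrangement is a rotation of the start arrangement.

## 6 Conclusions

For labeled uniform cylinders with external buffers, the worst-case MRB has order $n^{2/3}$ for rigid tasks, $n/\log n$ for any fixed distortion bound above one, and $n$ without restriction. In the middle case, the leading constant is also determined.

These results are asymptotic, and the instances of Theorem 1 are large and sparse. Can the constant $1/e$ be attained when the cylinders cover a fixed fraction of a square table? How does $M(n,L)$ pass from $n^{2/3}$ to $n/\log n$ when $L$ tends to $1$ as $n$ grows? The leading constants for rigid and unrestricted tasks also remain to be found.

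## Appendix

### Auxiliary Lemmas for the Construction

*Proof of Lemma 3.* Place the vertices one at a time. When placing $x$, forbid the following open intervals:

- an interval of radius $1/(8b)$ around every placed vertex;
- an interval of radius $\gamma$ around every placed vertex within graph distance two of $x$;
- an interval of radius $\tau/(b|y-y'|)$ around $x'$, whenever $xy$ and $x'y'$ are edges, $y\ne y'$, and $y,x',y'$ are placed.

The first family has total length at most $1/4$. So does the second, which has at most $d^2$ members. Since the placed vertices are $1/(8b)$-separated, for each placed $y$ we have
$$\sum_{y'\ne y}\frac1{|y-y'|}\le16b(1+\ln b).$$
The third family therefore has total length at most $d^2\cdot(2\tau/b)\cdot16b(1+\ln b)=1/4$. Some point of $[0,1]$ remains available.

Properties (1) and (2) are immediate. For vertex-disjoint edges, property (3) follows because, by symmetry, we may assume that $x$ was placed last among the four vertices. If the edges share a vertex, then $x=y'$ or $x'=y$. In either case $xx'$ and $yy'$ are edges, so the product is at least $\gamma^2$. This is at least $\tau/b$ when $b\ge d^2$. ∎

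*Proof of Lemma 4.* The space of configurations of $d$ distinct labeled points in the closed unit disc is connected. Since $L_0>1$, every configuration has a neighborhood whose members are one step away from it. Steps are reversible.

Fix a base configuration. The set of configurations reachable from it is open and closed, so it is the whole space. The number of steps needed is locally bounded, and hence bounded on the compact set of $\gamma$-separated configurations. Join the two given configurations through the base, and pad with identity steps. ∎

### $\Omega(n^{2/3})$ Lower Bound for Rigid Tasks

Let $n$ be large, let $m$ be the largest odd integer with $m^3\le n$, and put $N=m^2$. For $i\in\mathbb Z_{2N}$ and $1\le j\le m$, place the site $(i,j)$ at polar angle $\pi i/N$ and radius $0.8(N/\pi+j)$.

Sites that differ by one in exactly one index are at distance $0.8+o(1)<1$. Distinct sites with the same parity of $i+j$ are at distance at least $0.8\sqrt2-o(1)>1$.

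Start a disc at every site with $i+j$ even, and obtain the goals by rotating through $\pi m/N$. Add $n-m^3$ distant discs that undergo the same rotation. On the first $m^3$ discs, the dependency graph contains the arcs
$$(i,j)\to(i+m\pm1,\,j),\qquad (i,j)\to(i+m,\,j\pm1),$$
whenever the target ring exists. We work in this subgraph.

Each vertex has equal in-degree and out-degree, at most four. So if $c$ arcs join a set $X$ and its complement, half of them leave $X$, and $|\partial X|\ge c/8$.

Take the prefix $X$ of size $\lfloor m^3/2\rfloor$ of any ordering. Let $X_j$ be its part in ring $j$, and put $x_j=|X_j|/N$.

*Case 1: some $x_j$ lies outside $[1/4,3/4]$.* The average of the $x_j$ is $1/2-o(1)$, so two of them differ by at least $1/5$. Consecutive rings are joined by a perfect matching of arcs. Hence
$$c\ge N\sum_{j<m}|x_j-x_{j+1}|\ge N/5.$$

*Case 2: every $x_j$ lies in $[1/4,3/4]$.* Let $c_j$ count the crossing arcs within ring $j$. Shifting the index $i$ by $m+1$ or by $m-1$ changes $X_j$ by a symmetric difference of size at most $c_j$.

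Every even $z\in[0,2N)$ can be written as $\alpha(m+1)+2\beta$ with integers $0\le\alpha<2m$ and $0\le\beta\le m/2$. Since $2=(m+1)-(m-1)$, it is a sum of at most $3m$ terms $\pm(m\pm1)$. Therefore
$$|X_j\,\triangle\,(X_j+z)|\le3m\,c_j.$$
The average of the left side over even $z$ is $2Nx_j(1-x_j)\ge3N/8$. Thus $c_j\ge N/(8m)$, and summing over the rings gives $c\ge N/8$.

In both cases $|\partial X|\ge m^2/64$. By Lemma 1, $M(n,1)=\Omega(n^{2/3})$. ∎

### $O(n^{2/3})$ Upper Bound for Rigid Tasks

An instance of distortion $1$ satisfies $g_i=\Phi(s_i)$ for some isometry $\Phi$ of the plane. Define
$$\delta(p,p')=\min_{j\in\mathbb Z}\big(|j|+|\Phi^j(p)-p'|\big).$$
This is a metric because $\Phi$ is an isometry. Every arc of $G$ joins start centers at $\delta$-distance less than $2$. For $r\ge1$, closed $\delta$-balls have two further properties.

First, a ball of radius $r$ lies in at most $2r+1$ Euclidean discs of radius $r$. It therefore contains $O(r^3)$ start centers.

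Second, a ball of radius $2r$ is covered by $\kappa$ balls of radius $r$, for an absolute constant $\kappa$. Indeed, if $p$ is its center, its points have the form $\Phi^j(p')$ with $|j|\le2r$ and $|p'-p|\le2r$. Approximate $j$ by an integer $j_0$ and $p'$ by a point $p_0$, each within $r/2$ and each from a list of constant size. Then $\delta(\Phi^{j_0}(p_0),\Phi^j(p'))\le r$.

Let $r$ be the least positive integer for which some ball of radius $r$ contains at least $n/(2\kappa^2)$ start centers. Let $p$ be the center of such a ball. The first property gives $r=\Omega(n^{1/3})$, so $r\ge2$ for large $n$. The ball of radius $2r$ about $p$ is covered by $\kappa^2$ balls of radius $r-1$. It thus contains fewer than $n/2$ start centers.

Among the disjoint shells
$$\{x:\ r+2i<\delta(p,x)\le r+2i+2\},\qquad 0\le i<\lfloor r/2\rfloor,$$
one contains only $O(n/r)=O(n^{2/3})$ start centers. No arc joins its inside to its outside, and each side contains at most $(1-1/(2\kappa^2))\,n$ start centers.

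List the discs of this shell first. Then list the two sides one after the other, ordering each recursively as a rigid instance. For any prefix $X$, the set $\partial X$ lies in the shell and at most one of the two sides. The shell sizes along a branch of the recursion are bounded by a geometric series, so $\mathrm{VS}(G)=O(n^{2/3})$. Lemma 1 completes the proof of Theorem 4. ∎
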